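# How Much Better Is Above Than Below? Wind Rejection Limits for a Point on the Thrust Axis of a Multirotor UAV

Claude

*Autonomous unpublished manuscript*

**Abstract.** A point of interest (*POI*) on the thrust axis of a multirotor has Lyapunov stable zero dynamics above the center of gravity (*CoG*) and unstable zero dynamics below it. We ask how much positioning accuracy this difference is worth. The *POI* lies at signed height $\alpha$, and a wind force bounded by $\bar d$, but otherwise arbitrary, acts at the *CoG*. We minimize the worst-case long-term error over all causal controllers of the nonlinear model, leaving yaw and the initial state free. For an axisymmetric vehicle with rotor thrust limits and tilt limit $\vartheta_{\max}<\pi/2$, the minimum as $\bar d\to0$ is asymptotic to $|\alpha|\bar d/(mg)$ below the *CoG* and to $\alpha\bar d/\min\{T_{\max},mg/\cos\vartheta_{\max}\}$ above it. Thus the upper placement has no advantage near hover. Without a tilt limit, it is better by exactly the thrust-to-weight ratio, and coning flight achieves this. For finite winds, with unlimited torque and sufficient thrust and tilt range, we obtain the exact minimum below the *CoG* and two-sided bounds above it.

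## I. INTRODUCTION

A multirotor that carries a sensor or a tool must keep that device in place, whatever the rest of the airframe does. To resist a gust the vehicle has to tilt, and tilting displaces any device mounted above or below the *CoG*. The mounting point therefore limits the accuracy before a controller is chosen. A heavy payload matters twice, since it shifts the *CoG* and uses up thrust.

Placement has been studied through the zero dynamics. Nguyen et al. [1] showed that these are unstable when the *POI* is below the *CoG*. Doodeman et al. [2] proved nonlinear Lyapunov stability for a *POI* above the *CoG* on the thrust axis. They recommend the upper placement, and leave its behavior under disturbances to future work. Franchi [3] reviews the same dichotomy for helicopters and tail-sitters. These results do not say how large an error either placement forces.

Performance limits caused by zeros are classical for linear systems [4], including their dependence on the location of the output [5]. A nonlinear counterpart for output energy is given in [6]. Layouts of multi-UAV carriers have been optimized for a linearized $\mathcal H_2$ cost [7], and to our recollection an earlier version of [2] studied such a cost as a function of payload height. Wind rejection by estimation or preview is treated in [8], [9]. We know of no earlier sharp worst-case limit for a *POI* that covers nonlinear controllers and motions far from hover.

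This paper derives such limits for a *POI* on the thrust axis and a wind force at the *CoG*. Below the *CoG*, no causal controller can improve on holding the *CoG* still and tilting into the wind. Above it, the vehicle can swing around the *POI* as a conical pendulum. This raises the thrust, so that a smaller change of attitude cancels the same gust. We prove that coning is optimal in the small-wind limit, for an axisymmetric vehicle with rotor limits or for any vehicle with unlimited torque. All lower bounds hold for every inertia, torque limit and initial state.

Section II states the problem and Section III constructs the controllers. Sections IV and V treat the lower and upper placements, ending with the main result, Theorem 3. Section VI evaluates the formulas and Section VII concludes.

## II. PRELIMINARIES

We use the rigid-body model of [2], with the payload and the *POI* on the body-fixed $z$-axis. Let $m=m_{UAV}+m_{PL}$, and let
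$$\alpha=z_{POI}-\frac{m_{PL}}{m}z_{PL}\neq0$$
be the height of the *POI* over the total *CoG*. We measure length in units of $|\alpha|$, time in units of $\sqrt{|\alpha|/g}$, and force in units of $mg$.

Let $x$ and $y$ be the positions of the *CoG* and the *POI*, with target $y=0$. Let $R$ be the attitude, $n=Re_3$ the thrust direction, and $H$ the inertia about the *CoG*. With $S(a)b=a\times b$ and wind force $d$, the model is
$$\ddot x=Tn-e_3+d,\qquad y=x+\operatorname{sgn}(\alpha)\,n,\tag{1}$$
$$\dot R=RS(\omega),\qquad H\dot\omega+\omega\times H\omega=\tau.\tag{2}$$
The constraints are
$$(T,\tau)\in\mathcal U\subseteq[0,\Lambda]\times\mathbb R^3,\qquad n_3\ge c=\cos\vartheta_{\max}.\tag{3}$$
Here $\Lambda=T_{\max}/(mg)\in(1,\infty)$ is the thrust-to-weight ratio and $\vartheta_{\max}\in(0,\pi]$. The value $c=-1$ means that tilt is unrestricted. Upper bounds on the optimal error use one of two assumptions.

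- **(A1) Rotor limits.** $H=\operatorname{diag}(J_1,J_1,J_3)$, and $(T,0)$ is interior to $\mathcal U$ for $0<T<\Lambda$.
- **(A2) Unlimited torque.** $\mathcal U=[0,\Lambda]\times\mathbb R^3$, and $H$ is arbitrary.

The condition on $\mathcal U$ in (A1) holds for identical rotors with thrusts in $[0,f_{\max}]$, provided that the allocation matrix has rank four and equal thrusts give zero torque.

Let $D$ be a compact convex subset of the open unit ball with $0\in D$. The main case is the ball $D_\delta=\{|d|\le\delta\}$, where $\delta=\bar d/(mg)\in(0,1)$. A *wind* is a piecewise continuous function $d:[0,\infty)\to D$.

A *controller* assigns to every wind a solution of (1)–(3) on $[0,\infty)$, in such a way that winds which agree on $[0,t)$ give the same state on $[0,t]$. The initial state is thus part of the design. The controller may be discontinuous, have memory, and measure the present wind exactly. We study
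$$E(D)=\inf_{\text{controllers}}\ \sup_{\text{winds}}\ \limsup_{t\to\infty}|y(t)|,\tag{4}$$
with $\inf\emptyset=\infty$. The physical error is $|\alpha|E(D)$.

The first lemma removes transients from the lower-bound arguments.

**Lemma 1.** *If $E(D)<\varepsilon<1$, then some controller satisfies, for all winds and times,*
$$|y|\le\varepsilon,\qquad \big||x|-1\big|\le\varepsilon,\qquad |\ddot x|\le A,\qquad|\dot x|\le V,\tag{5}$$
*where $A=\Lambda+2$ and $V=4+A/2$.*

*Proof.* Take a controller with $\limsup|y|<\varepsilon$ for every wind. We claim that there is a wind history on some interval $[0,t_*)$ all of whose continuations give $|y|\le\varepsilon$ on $[t_*,\infty)$.

Otherwise, start from any wind $d_0$ and $t_0=0$. Inductively choose a wind $d_{j+1}$, equal to $d_j$ on $[0,t_j+1)$, that gives $|y(t_{j+1})|>\varepsilon$ at some $t_{j+1}\ge t_j+1$. By causality, the limiting wind gives $|y(t_j)|>\varepsilon$ for all $j\ge1$, a contradiction.

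Restarting the clock at $t_*$ gives the first bound. The next two follow from (1). Finally, $|\dot x(t)|\le|x(t+1)-x(t)|+A/2\le V$. ∎

**Remark 1.** The standard linear bound does not separate the two placements. Near hover, each horizontal axis obeys $y=(1\pm s^2)x\mp d$, with the upper sign for $\alpha>0$. Under any stabilizing linear time-invariant controller, the transfer function from $d$ to $y$ therefore has modulus one at $s=i$ or at $s=1$, respectively. This interpolation constraint [4] gives a peak gain of at least one in both cases.

## III. WIND COMPENSATION IN HOVERING AND CONING FLIGHT

The controllers keep the *CoG* close to a still-air trajectory and cancel the wind with the thrust vector. Their ingredients are standard: a disturbance observer [10], differential flatness [11], and torque-free precession [12]. Rotating flight has been used in place of hover, for other purposes, in [13].

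### A. Wind Estimate

The estimate must be smooth and must barely overshoot. For $h>0$, define
$$Q_h(s)=(1+hs)^{-3},\qquad Q=Q_h+(1-Q_h)Q_1,\qquad \hat d=Qd,$$
with zero initial filter states. Let $\delta=\max_{d\in D}|d|$.

**Lemma 2.** *The signal $\hat d$ is $C^2$, its first two derivatives are bounded by $C_h\delta$ for a constant $C_h$, and $\operatorname{dist}(\hat d,D)\le6h\delta$. The solution of $\ddot{\tilde x}=d-\hat d$ with zero initial data satisfies $|\tilde x|\le9h\delta$.*

*Proof.* The filter $Q$ is stable with relative degree three, which gives the smoothness and the derivative bounds. The impulse response of $Q_h$ is a probability density with mean $3h$. Hence $Q_hd$ takes values in $D$, and $P_h=(1-Q_h)/s$ has a nonnegative impulse response with integral $3h$.

The filter $sQ_1=(1+s)^{-2}-(1+s)^{-3}$ has peak gain at most two. So $Q-Q_h=P_h\,sQ_1$ has peak gain at most $6h$. Finally, $1-Q=(1-Q_h)(1-Q_1)$ gives $\tilde x=P_hP_1d$. ∎

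### B. Control Law

Let $(x_0,R_0)$ solve (1)–(2) with $d=0$ and constant thrust $T_0>(1+6h)\delta$. Write $n_0=R_0e_3$ and set
$$u=T_0n_0-\hat d,\qquad T=|u|,\qquad R=\Pi R_0,\tag{6}$$
where $\Pi$ is the smallest rotation taking $n_0$ to $u/|u|$. These two vectors make an acute angle, so $\Pi$ is a smooth function of $(n_0,\hat d)$. Define $\tau$ by (2).

This gives a causal solution of (1)–(2) with $x=x_0+\tilde x$. It starts at the nominal initial state, because $\hat d$ and its derivative vanish at $t=0$.

**Proposition 1.** *Let $D=D_\delta$. Take $T_0=1$ if $\alpha<0$, and any $T_0\ge1$ if $\alpha>0$. Suppose that $\mu=(1+6h)\delta/T_0<1$. For a suitable nominal motion, (6) gives at all times*
$$|y|\le\mu+9h\delta,\qquad|T-T_0|\le\mu T_0,\qquad\angle(n,e_3)\le\arccos\frac1{T_0}+\arcsin\mu.$$
*If $H=\operatorname{diag}(J_1,J_1,J_3)$, then also $|\tau|=O(\delta)$ as $\delta\to0$ with $h,T_0$ fixed, uniformly over winds and times.*

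*Proof.* Put $r=\sqrt{1-\mu^2}$. For $\alpha<0$, use the hover $x_0=re_3$, $R_0=I_3$. For $\alpha>0$, use the coning motion
$$R_0=R_z(\Omega t)R_y(\vartheta_0)R_z(\Omega't),\qquad x_0=-rn_0,$$
where $\cos\vartheta_0=1/T_0$, $\Omega^2=T_0/r$, and $\Omega'$ is any constant. It solves (1), because
$$\ddot x_0=r\Omega^2(n_0-e_3\cos\vartheta_0)=T_0n_0-e_3 .$$

Since $|\hat d|\le\mu T_0$, we have $|T-T_0|\le\mu T_0$ and $\angle(n,n_0)\le\arcsin\mu$. This gives the tilt bound and $n^\top n_0\ge r$. Consequently $|n-rn_0|^2\le1-r^2=\mu^2$. The error bound follows from
$$y=\operatorname{sgn}(\alpha)(n-rn_0)+\tilde x .$$

For axisymmetric $H$, the inertial angular momentum of the coning motion about the *CoG* is
$$J_1\Omega e_3+\big(J_3\Omega'+(J_3-J_1)\Omega\cos\vartheta_0\big)n_0 .$$
Choose $\Omega'$ so that the second term vanishes. The nominal torque is then zero, as it is in hover. Now $\Pi=I_3$ whenever $\hat d=0$, and the first two derivatives of $R_0$ stay bounded as $\delta\to0$. By Lemma 2, $R-R_0$ and its first two derivatives are $O(\delta)$. Hence so is $\tau$. ∎

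**Remark 2.** The law needs no wind sensor. It coincides with the feedback $\hat d=Q(P_hP_1)^{-1}(x-x_0)$. This transfer function is stable and strictly proper, and places the poles of the position loop at $-1$ and $-1/h$. The two derivatives of $\hat d$ needed for $\tau$ are therefore available from the position and velocity of the *CoG*.

## IV. MINIMUM ERROR FOR A *POI* BELOW THE CENTER OF GRAVITY

To balance a wind $d$, the thrust vector must equal $e_3-d$. The narrowest circular cone that contains all these vectors has half-angle
$$\kappa(D)=\min_{|a|=1}\ \max_{d\in D}\ \angle(a,e_3-d)<\frac\pi2.\tag{7}$$
For the ball, $\kappa(D_\delta)=\arcsin\delta$. If the *CoG* is held fixed, the *POI* stays in a ball of radius $\sin\kappa(D)$. The next theorem shows that no motion of the *CoG* does better.

The proof uses planes across which the thrust can push in only one direction. Koolen et al. [14] use a related one-sided argument for undisturbed legged balance.

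**Theorem 1.** *Let $\alpha<0$. Then*

- *(i) $E(D)\ge\sin\kappa(D)$, and in particular $E(D_\delta)\ge\delta$;*
- *(ii) equality holds under (A2), provided that $|e_3-d|<\Lambda$ and $\angle(e_3-d,e_3)<\vartheta_{\max}$ for all $d\in D$.*

*Proof.* Write $\kappa=\kappa(D)$ and suppose that (i) fails. Choose $0<\beta<\beta'<\kappa$ with $E(D)<\varepsilon=\sin\beta$, and take the controller of Lemma 1. Define
$$q=\sin(\kappa-\beta')\min_{d\in D}|e_3-d|>0,$$
$$N=\Big\{\nu:\ |\nu|=1,\ \max_{d\in D}\nu^\top(d-e_3)\ge q\Big\},\qquad F(x)=\max_{\nu\in N}\nu^\top x .$$

We first show that the compact set $N$ is nonempty and that
$$F(x)\ge|x|\sin\beta'.\tag{8}$$
Let $a$ be a unit vector. By (7), some $d\in D$ has $\chi=\angle(a,e_3-d)\ge\kappa$. Write
$$w=\frac{e_3-d}{|e_3-d|}=a\cos\chi+a'\sin\chi,$$
with $a'$ a unit vector orthogonal to $a$. If $\chi\le\pi/2+\beta'$, take $\nu=a\sin\beta'-a'\cos\beta'$, so that
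$$-\nu^\top w=\sin(\chi-\beta')\ge\sin(\kappa-\beta').$$
Otherwise take $\nu=-w$. In both cases $\nu\in N$ and $\nu^\top a\ge\sin\beta'$. This proves (8).

Next, fix a wind history up to a time $t$, and let $\nu\in N$ attain $F(x(t))$. By (8), $\angle(\nu,x(t))\le\pi/2-\beta'$. Since $x=n+y$ and $|y|\le\varepsilon$, we always have $\angle(x,n)\le\beta$. By (5), the direction of $x$ turns at rate at most $V/(1-\varepsilon)$. Thus, for every continuation of the wind,
$$\nu^\top n\ge0\quad\text{on }[t,t+\Delta],\qquad\Delta=\frac{(1-\varepsilon)(\beta'-\beta)}{V}.$$
Continue with a constant wind that maximizes $\nu^\top d$. Since $T\ge0$, (1) gives
$$\nu^\top\ddot x\ge q\quad\text{on }[t,t+\Delta].\tag{9}$$

We apply (9) where $F$ is nearly maximal. Let
$$\Phi=\lim_{t_1\to\infty}\ \sup\{F(x(t)):\ t\ge t_1,\ \text{all winds}\},$$
which is finite by (5). Given $\lambda>0$, choose $t_1$ for which this supremum is at most $\Phi+\lambda^2$. Choose a wind and a time $t\ge t_1+\lambda$ with $F(x(t))\ge\Phi-\lambda^2$, and let $\nu$ attain $F(x(t))$. Then
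$$\nu^\top x(t-\lambda)\le\Phi+\lambda^2\le\nu^\top x(t)+2\lambda^2 .$$
Taylor's formula gives $\nu^\top\dot x(t)\ge-(2+A/2)\lambda$. For the continuation in (9), we obtain
$$\Phi+\lambda^2\ge\nu^\top x(t+\Delta)\ge\Phi-\lambda^2-(2+A/2)\lambda\Delta+\tfrac12q\Delta^2 .$$
Since $q$ and $\Delta$ do not depend on $\lambda$, this is false for small $\lambda$. This proves (i).

For (ii), let $a$ attain the minimum in (7). Apply (6) with $T_0=1$, $R_0=I_3$ and $x_0=a\cos\kappa$. By Lemma 2, $u$ is within $6h\delta$ of the compact set $e_3-D$. Hence (3) holds for small $h$, and $a^\top n\ge\cos\kappa-O(h)$ uniformly. Therefore
$$|a\cos\kappa-n|^2\le\sin^2\kappa+O(h).$$
Since $y=a\cos\kappa-n+\tilde x$, letting $h\to0$ proves (ii). ∎

## V. MINIMUM ERROR FOR A *POI* ABOVE THE CENTER OF GRAVITY

Throughout this section, $\alpha>0$. The obstruction now comes from the angular momentum of the *CoG* about the vertical through the target. A tangential wind increases it. The thrust line passes through the *POI*, so the thrust can remove this momentum only through a lever arm no longer than the position error.

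### A. Angular Momentum Estimate

Let $\xi$, $y_{\rm h}$ and $d_{\rm h}$ be the horizontal parts of $x$, $y$ and $d$. For planar vectors, write $a\wedge b=a_1b_2-a_2b_1$. The wind has no lever arm when $\xi=0$, so we allow the vertical axis to shift by a distance $\eta>0$. The largest momentum about such an axis is
$$M=|\xi\wedge\dot\xi|+\eta|\dot\xi|=\max_{|b|\le\eta}|(\xi-b)\wedge\dot\xi| .$$
For a fixed $b\in\mathbb R^2$ and $z=\xi-b$, substituting $n=y-x$ in (1) gives
$$\ddot z=-Tz+T(y_{\rm h}-b)+d_{\rm h}.\tag{10}$$

**Lemma 3.** *Let a controller for $D_\delta$ satisfy (5). Fix a wind history on $[0,t_0)$ and numbers $\eta,\Delta,\zeta>0$. There are $b$ with $|b|=\eta$ and a horizontal continuation of the wind on $[t_0,t_0+\Delta)$ such that $z=\xi-b$ satisfies $|z(t_0)|\ge\eta$ and*
$$M(t_0+\Delta)-M(t_0)\ge\int_{t_0}^{t_0+\Delta}\big(\delta-(\varepsilon+\eta)T\big)|z|\,dt-\zeta.\tag{11}$$

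*Proof.* Write $\dot\xi(t_0)=|\dot\xi(t_0)|a$ with $|a|=1$. Choose $\sigma=\pm1$ with $\sigma\,\xi(t_0)\wedge a\ge0$. Then choose $b$ with $|b|=\eta$ and $\sigma\,b\wedge a=-\eta$. This gives $\sigma\,z(t_0)\wedge a\ge\eta$, so $|z(t_0)|\ge\eta$.

The function $L=\sigma\,z\wedge\dot z$ equals $M$ at $t_0$ and never exceeds $M$. By (10),
$$\dot L\ge\sigma\,z\wedge d_{\rm h}-(\varepsilon+\eta)T|z| .$$

Divide the interval into equal steps of length $\ell\le\zeta/(2\delta V\Delta)$. At the start of each step, choose a horizontal wind of norm $\delta$ with $\sigma\,z\wedge d_{\rm h}=\delta|z|$, and hold it over the step. Causality makes this recursion well defined. Since $|\dot z|\le V$, we have $\sigma\,z\wedge d_{\rm h}\ge\delta|z|-2\delta V\ell$ throughout. Integration gives (11). ∎

### B. Thrust Limit

**Theorem 2.** *Let $\alpha>0$ and $0<\delta<1$. Then*

- *(i) $E(D_\delta)\ge\delta/\Lambda$;*
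- *(ii) $E(D_\delta)\le\delta/(\Lambda-\delta)$ under (A2), provided that tilt is unrestricted and $1+\delta<\Lambda$.*

*Proof.* If (i) fails, choose $\varepsilon>E(D_\delta)$ and $\eta>0$ such that $q=\delta-\Lambda(\varepsilon+\eta)>0$. Take the controller of Lemma 1, and apply Lemma 3 with $\Delta=\eta/(2V)$ and $\zeta=q\eta\Delta/4$.

Then $|z|\ge\eta/2$ on the whole interval, so $M$ increases by at least $q\eta\Delta/4$. Repeating this on consecutive intervals produces a wind for which $M$ is unbounded. This contradicts (5).

For (ii), apply Proposition 1 with $T_0=\Lambda-(1+6h)\delta$. For small $h$ we have $T_0\ge1$, $\mu<1$ and $0<T\le\Lambda$. Let $h\to0$. ∎

### C. Tilt Limit and Comparison of the Placements

Steady coning at thrust $T_0$ requires the tilt $\arccos(1/T_0)$. The thrust available for it is therefore limited to
$$\Lambda_c=\begin{cases}\min\{\Lambda,1/c\},&c>0,\\ \Lambda,&c\le0.\end{cases}$$
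The main result states that this number is exactly the advantage of the upper placement in weak wind. In particular, short pulses of higher thrust bring no further gain.

**Theorem 3.** *Assume (A1) or (A2), and fix the vehicle and the tilt limit. Then*
$$\lim_{\delta\to0}\frac{E(D_\delta)}{\delta}=\begin{cases}1,&\alpha<0,\\ 1/\Lambda_c,&\alpha>0.\end{cases}$$
*Without (A1) or (A2), the right-hand side is still a lower bound for the limit inferior.*

*Proof.* For the upper bounds, fix $h>0$. Take $T_0=1$ if $\alpha<0$, and $1\le T_0<\Lambda_c$ if $\alpha>0$. Then $T_0<\Lambda$ and $1/T_0>c$. Under either assumption, the law of Proposition 1 therefore satisfies (3) for small $\delta$. Hence
$$\limsup_{\delta\to0}\frac{E(D_\delta)}\delta\le\frac{1+6h}{T_0}+9h .$$
Let $h\to0$ and, for $\alpha>0$, let $T_0\to\Lambda_c$.

In view of Theorems 1(i) and 2(i), it remains to prove $\liminf E(D_\delta)/\delta\ge c$ when $\alpha>0$ and $0<c<1$. Fix $0<\gamma<\gamma'<c$, and put
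$$\varepsilon=\gamma\delta,\qquad\eta=(\gamma'-\gamma)\delta,\qquad k=\frac{\gamma'\delta}{c}.$$
Note that $kc=\varepsilon+\eta$ and $k<\delta$. We assume $E(D_\delta)<\varepsilon$ and derive a contradiction for all sufficiently small $\delta$. The constants $C$, $K$ and $q$ below, and those in $O(\cdot)$, depend only on $\Lambda,c,\gamma,\gamma'$.

Take the controller of Lemma 1. We will construct a wind for which
$$W=M+k|\xi|\dot x_3$$
is unbounded. Given any wind history up to $t_0$, apply Lemma 3 on $I=[t_0,t_0+1]$, with $\zeta$ specified at the end. Write $\rho=|z|$ and $Z=\max_I\rho$. Since $Z\ge\eta$, we have $\delta\le CZ$.

*Horizontal motion.* By (10), $|\ddot z|\le\Lambda Z+(\Lambda+1)\delta\le CZ$ on $I$. Taylor's formula with a step of $\pm1/2$ gives $|\dot z|\le KZ$ on $I$, for some $K\ge1$. Thus $\rho\ge Z/2$ on a subinterval of length $1/(2K)$, and
$$\int_I\rho\,dt\ge\frac{Z}{4K}.\tag{12}$$

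*Vertical motion.* The function $f=(|x|^2-1)/2$ satisfies $|f|\le2\delta$ and $|\ddot f|\le V^2+2A$ at all times. Taylor's formula with step $\sqrt\delta$ gives
$$|x^\top\dot x|=|\dot f|\le C\sqrt\delta .$$
For small $\delta$, the tilt limit gives $x_3=y_3-n_3\le-c/2$. The function $\rho$ is Lipschitz, and almost everywhere
$$x^\top\dot x=\rho\dot\rho+b^\top\dot z+x_3\dot x_3,\qquad|\dot\rho|\le\min\{V,KZ\}.$$
Since $|b^\top\dot z|\le\eta V$, it follows that $|x_3|\dot x_3=\rho\dot\rho+O(\sqrt\delta)$. Using $\rho\dot\rho^2\ge0$, we obtain
$$\dot\rho\,\dot x_3\ge-C\sqrt\delta\,Z,\qquad|\dot x_3|\le C(Z+\sqrt\delta).\tag{13}$$
The second bound holds on all of $I$ by continuity. The wind on $I$ is horizontal, so $\ddot x_3\ge cT-1$. Therefore, almost everywhere on $I$,
$$\frac{d}{dt}(\rho\dot x_3)\ge(cT-1)\rho-C\sqrt\delta\,Z.\tag{14}$$

*Cancellation of the thrust.* Add $k$ times the integral of (14) to (11). The terms containing $T$ cancel because $kc=\varepsilon+\eta$, leaving
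$$\big[M+k\rho\dot x_3\big]_{t_0}^{t_0+1}\ge(\delta-k)\int_I\rho\,dt-C\delta^{3/2}Z-\zeta .$$
We have $\big||\xi|-\rho\big|\le\eta$. By (13) and $\delta\le CZ$, replacing $\rho$ by $|\xi|$ at the two endpoints changes the left-hand side by at most
$$C\delta^2(Z+\sqrt\delta)\le C\delta^{3/2}Z .$$
With (12) and $q=(1-\gamma'/c)/(4K)>0$, this gives
$$W(t_0+1)-W(t_0)\ge(q-C\sqrt\delta)\,\delta Z-\zeta .$$

Take $\delta$ so small that $C\sqrt\delta\le q/2$, and set $\zeta=q\delta\eta/4$. Since $Z\ge\eta$, the function $W$ increases by at least $q\delta\eta/4$, whatever the history. Repeating this on consecutive unit intervals makes $W$ unbounded, contrary to (5).

Thus $E(D_\delta)\ge\gamma\delta$ for all small $\delta$. Letting $\gamma\to c$ completes the proof. ∎

**Remark 3.** Consider any family of controllers whose largest tilt tends to zero with $\delta$. It eventually satisfies every fixed tilt limit. By Theorem 3, its worst-case error is at least $(1-o(1))\delta$ for either sign of $\alpha$. The stable zero dynamics improve the first-order error only if the vehicle leaves the neighborhood of hover.

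**Remark 4.** Theorem 3 is unchanged if $D_\delta$ is replaced by the horizontal disc of radius $\delta$. The upper bounds carry over because the disc lies in the ball. Lemma 3 uses only horizontal winds, and the disc has $\sin\kappa=\delta/\sqrt{1+\delta^2}$.

## VI. ILLUSTRATIVE EXAMPLES

We evaluate the formulas for the masses used in [2], namely $m_{UAV}=22$ kg and $m_{PL}=6$ kg. No simulation is involved. Let the payload be the *POI*, mounted at $z_{PL}=\pm1$ m, so that $|\alpha|=0.786$ m. Take $\Lambda=2$. Theorem 3 gives the following small-wind errors per newton of wind force.

| Tilt limit | Payload below [mm/N] | Payload above [mm/N] |
|---|---|---|
| $10^\circ$ | 2.86 | 2.82 |
| $30^\circ$ | 2.86 | 2.48 |
| $45^\circ$ | 2.86 | 2.02 |
| $60^\circ$ or more | 2.86 | 1.43 |

The last row corresponds to coning at about $5.0$ rad/s.

For finite winds of up to $20$ N, assume unlimited torque and unrestricted tilt. Theorem 1 gives a minimum error of $57.2$ mm below the *CoG*. Theorem 2 places the minimum above it between $28.6$ and $29.7$ mm.

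Theorem 3 also ranks unequal mounts. A *POI* at height $a_+$ above the *CoG* has a smaller first-order error than one at depth $a_-$ below it exactly when $a_+<\Lambda_c\,a_-$. With a $30^\circ$ tilt limit, a payload at $z_{PL}=-0.8$ m has an error of $2.29$ mm/N. It beats the payload at $z_{PL}=+1$ m, although its zero dynamics are unstable.

## VII. CONCLUSION

For a *POI* on the thrust axis in weak wind, and under (A1) or (A2), a mount above the *CoG* is more accurate than an equally distant mount below it by exactly the factor $\Lambda_c$. This factor tends to one as the tilt limit shrinks, and also as the payload approaches the lifting capacity. The recommendation of [2] therefore holds under wind, but its worst-case benefit requires both spare thrust and substantial tilt. Near hover, the first-order error depends only on the distance to the *CoG*.

The model allows the wind to switch abruptly and includes neither aerodynamic damping nor wind preview. The coning controller starts on its nominal motion and rotates the airframe, so it suits tasks that constrain position only. The exact finite-wind minimum above the *CoG* remains open.

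## REFERENCES

[1] H.-N. Nguyen, C. Ha, and D. Lee, "Mechanics, control and internal dynamics of quadrotor tool operation," *Automatica*, vol. 61, 2015.

[2] S. Doodeman, P. Chanfreut, E. Torta, and D. Antunes, "Zero dynamics stability of a multirotor UAV with a heavy payload," arXiv:2601.13958.

[3] A. Franchi, "Is control a solved problem in aerial robotics?" arXiv:2612.47499.

[4] M. M. Seron, J. H. Braslavsky, and G. C. Goodwin, *Fundamental Limitations in Filtering and Control*. Springer, 1997.

[5] Y. P. Leong and J. C. Doyle, "Understanding robust control theory via stick balancing," arXiv:1606.03520.

[6] M. M. Seron, J. H. Braslavsky, P. V. Kokotović, and D. Q. Mayne, "Feedback limitations in nonlinear systems: From Bode integrals to cheap control," *IEEE Trans. Autom. Control*, vol. 44, 1999.

[7] C. Bosio and M. W. Mueller, "Automated layout and control co-design of robust multi-UAV transportation systems," arXiv:2310.07649.

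[8] D. Hentzen, T. Stastny, R. Siegwart, and R. Brockers, "Disturbance estimation and rejection for high-precision multirotor position control," arXiv:1908.03166.

[9] B. Meere et al., "Onboard wind-preview model predictive control using pitot-static sensing for multirotor UAVs," arXiv:2609.31185.

[10] W.-H. Chen, J. Yang, L. Guo, and S. Li, "Disturbance-observer-based control and related methods: An overview," *IEEE Trans. Ind. Electron.*, vol. 63, 2016.

[11] D. Mellinger and V. Kumar, "Minimum snap trajectory generation and control for quadrotors," in *Proc. IEEE ICRA*, 2011.

[12] H. Goldstein, C. Poole, and J. Safko, *Classical Mechanics*, 3rd ed. Addison-Wesley, 2002.

[13] M. W. Mueller and R. D'Andrea, "Relaxed hover solutions for multicopters: Application to algorithmic redundancy and novel vehicles," *Int. J. Robot. Res.*, vol. 35, 2016.

[14] T. Koolen, M. Posa, and R. Tedrake, "Balance control using center of mass height variation: Limitations imposed by unilateral contact," in *Proc. IEEE-RAS Humanoids*, 2016.
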